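# Neither Steady nor Periodic: Quasi-Periodic Optimal Harvesting in Age-Structured Fisheries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** This article asks whether optimal harvesting of an age-structured stock must settle on a steady state or on a periodic cycle. In the deterministic cohort model of stock assessment, with Baranov catches and a precautionary biomass limit, it need not. On parameter sets of positive Lebesgue measure, optimal fishing mortality oscillates forever with an irrational frequency. We prove this in two settings. In the first, the objective is yield or profit with linear cost, only the oldest class spawns, natural mortality is small, and weights and selection are close to explicit reference values. The oscillation can be almost as large as mean fishing mortality. Without discounting, no stationary or periodic plan is optimal. With mild discounting, the same behavior is optimal from an open set of initial populations. In the second setting there is no discounting, recruitment is constant, fishing is light and cost is a suitable convex quartic. The biology need only satisfy an open condition, which allows three cohorts, increasing selection and any natural mortality.

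## 1 Introduction

Long-term fisheries advice rests on stationary reference points such as $F_{msy}$. The article that motivates this one, cited as [S], connects those points with dynamic optimization in the cohort model of Virtual Population Analysis. It identifies the stationary solution with $F_{msy}$ when yield is maximized without discounting. It then computes trajectories under the assumption that they reach the stationary solution. This leaves open what optimal trajectories actually do in the long run.

The familiar alternative to a steady state is periodic pulse fishing, which goes back at least to Clark, Edwards and Friedlaender (1973) and Hannesson (1975). Tahvonen (2009a) gives analytical conditions for saddle-point steady states and for pulse cycles. Da Rocha, Gutiérrez and Antelo (2013) relate the pulse length to an optimal lifespan. Belyakov and Veliov (2014) show, in continuous time, that periodic effort can outperform constant effort.

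The closest observation to ours is that of Tahvonen (2009b), who reports interior limit cycles. However, an annual model can move around a closed curve either periodically or aperiodically. We know of no earlier proof that aperiodic motion is globally optimal in the cohort model on a non-negligible set of parameters.

Our findings are as follows. First, for any number of age classes from five upwards, optimal harvesting is quasi-periodic on a set of positive measure near an explicit reference fishery (Proposition 1). This covers undiscounted yield maximization with Beverton–Holt or Shepherd recruitment, which is the problem $F_{msy}$ is meant to solve. It also covers every discount factor close enough to one. Second, with constant recruitment, no discounting and suitable convex costs, the phenomenon occurs near every biology that satisfies a simple spectral condition (Proposition 2).

Invariant closed curves are known in discounted growth theory, where they arise by bifurcation (Benhabib and Nishimura, 1979; Venditti, 1996). Our discounted argument is in that spirit. The undiscounted case is harder, because the optimality conditions are conservative and invariant curves face a small-divisor problem. We construct the curves with the twist theorem of Moser (1962).

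The idea that invariant curves minimize an action comes from Aubry–Mather theory (Aubry and Le Daeron, 1983; Mather, 1991). The problem behind Proposition 2 resembles the crystal model of Janssen and Tjon (1981). Order-based proofs of minimality, such as that of Su and de la Llave (2015), require a ferromagnetic structure that we do not have. We therefore prove global optimality by a direct estimate.

Section 2 presents the model and Section 3 the reference fishery. Section 4 states the results, Section 5 gives examples and Section 6 concludes. Proofs are in the Appendix.

## 2 An Age-Structured Model

We use the model of [S] without shocks and with unit prices. There are $A$ age classes, with weights $w_a$, maturities $\mu_a$ and selection $p_a$. Natural mortality is $m$ and the manager chooses $F_t$. Abundances and spawning biomass obey

$$N^{a+1}_{t+1}=e^{-m-p_aF_t}N^a_t,\qquad N^1_{t+1}=\Psi(B_t),\qquad B_t=\sum_{a=1}^A\mu_aw_aN^a_t. \tag{1}$$

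The stock-recruitment relationship $\Psi$ is smooth, positive and bounded on $(0,\infty)$. Initial abundances lie in $(0,2\sup\Psi]$. Catches and profits are

$$C^a_t=\frac{p_aF_t}{m+p_aF_t}\left(1-e^{-m-p_aF_t}\right)N^a_t,\qquad \Pi_t=\sum_aw_aC^a_t-TC(F_t). \tag{2}$$

A path is *feasible* if $F_t\ge0$ and $B_{t+1}\ge B_{pa}>0$ for all $t\geq 0$.

For a discount factor $\beta<1$, a feasible path is *optimal* if it maximizes $\sum\beta^t\Pi_t$ given its initial population. For $\beta=1$, let $\Pi^*$ be the supremum, over all feasible paths, of the upper limit of average profit. A feasible path is then optimal if its average profit converges to $\Pi^*$.

### 2.1 Quasi-Periodic Population Structure

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Definition 1.** A fishery is *quasi-periodic* if there are continuous functions $\mathcal N:\mathbb T\to\mathbb R^A$ and $\mathcal F:\mathbb T\to(0,\infty)$, with $\mathcal N$ injective, and an angle $\rho$ with $\rho/2\pi$ irrational, such that the following hold. Let $\Gamma$ be the image of $(\mathcal N,\mathcal F)$.

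i) For each $\theta$, the path $N_t=\mathcal N(\theta+t\rho)$, $F_t=\mathcal F(\theta+t\rho)$ is optimal and has $B_t>B_{pa}$.

ii) If $\beta=1$, the distance from $(N_t,F_t)$ to $\Gamma$ has time average zero along every optimal path.

iii) If $\beta<1$, every initial population near $\mathcal N(\mathbb T)$ has a unique optimal path, and its distance to $\Gamma$ tends to zero.

The curve $\Gamma$ contains no periodic orbit. Hence no path covered by ii) or iii) converges to a steady state or to a cycle of any length.

## 3 Management Reference Points

In this section $A=n+1$ with $n\ge4$, and $TC(F)=cF$ with $c\ge0$. Only the oldest class spawns, and it is not fished. Its weight is the unit, so that $B_t=N^A_t$.

The *reference fishery* has $m=0$, unit weights and selection $p^0_1,\dots,p^0_n>0$. Put $P(X)=\sum_{a=1}^np^0_aX^{a-1}$. Holding the spawning stock at $B$ gives the stationary profit

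$$\Sigma(B)=\Psi(B)-B-\frac{c}{P(1)}\log\frac{\Psi(B)}B .$$

We make three assumptions.

**(A1)** $P$ has simple roots $e^{\pm i\omega}$ with $\omega/2\pi$ irrational. Its other roots lie in the open unit disc.

**(A2)** $\Sigma$ has a unique maximizer $B^*$ on $[B_{pa},2\sup\Psi]$. It is interior, $\Sigma''(B^*)<0$ and $\Psi(B^*)>B^*$.

The associated reference point is $\bar F=\log(\Psi(B^*)/B^*)/P(1)$, which is $F_{msy}$ when $c=0$. Define

$$\chi_a(s)=sp_a^0+\sum_{j<a}p_j^0e^{-i(a-j)\omega},\qquad K_l=\sum_{a=1}^n\int_0^1e^{-\bar F(p^0_1+\dots+p^0_{a-1}+sp^0_a)}\left|\frac{\chi_a(s)}{p^0_1}\right|^{2l}ds .$$

The number $|\chi_a(s)|$ measures how strongly an oscillation of effort at frequency $\omega$ affects cumulative mortality up to fraction $s$ of age $a$.

**(A3)** $K_2>K_1$.

**Lemma 1.** *Suppose that one of the following holds:*

*i) $c=0$, $\Psi(B)=\alpha B/(1+(B/K)^b)$ with $\alpha>1$ and $b\ge1$, and $B_{pa}$ is small;*

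*ii) $\Psi$ is constant and $c/P(1)$ is held at a value in $(B_{pa},\Psi)$.*

*Then (A1)–(A3) hold for $P(X)=(X^2+\frac32X+1)(X+\varkappa)^{n-3}$ whenever $\varkappa>0$ is small. This selection pattern is dome-shaped.*

**Proof.** See Appendix. ∎

Under (A1), every cohort suffers the same lifetime mortality from $F_t=\bar F+r\cos(\omega t+\theta)$ as from $\bar F$. So the reference fishery is indifferent between these plans. That coincidence occurs only on a null set of parameters. The question is whether the oscillation survives growth, natural mortality and changes in the gear, or locks onto a cycle of finitely many years.

## 4 Optimal Management

### 4.1 Yield and Linear Costs

**Proposition 1.** *In the setting of Section 3, assume (A1)–(A3). Take any $r_*\in(0,\bar F)$ and $\delta>0$. There is $\beta_0<1$ such that, for every $\beta\in(\beta_0,1]$, the fishery is quasi-periodic for a set of vectors $(m,p_1,\dots,p_n,w_1,\dots,w_n)$ of positive Lebesgue measure in $\mathbb R^{2n+1}$. On this set:*

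*a) $0<m<\delta$, $|p_a-p^0_a|<\delta$, $|w_a-\beta^{n-a}|<\delta$, and weight increases strictly with age;*

*b) the maximum and minimum of $\mathcal F$ are within $\delta$ of $\bar F+r_*$ and $\bar F-r_*$.*

**Proof.** See Appendix. ∎

The fishery is never closed and the biomass limit never binds. Case ii) of Lemma 1 shows that feedback through recruitment is not needed.

### 4.2 General Biology and Convex Costs

Now let $\Psi\equiv1$ and $A\ge3$, with $m,p_a,w_a>0$ and arbitrary maturities. Let $B_{pa}$ be below the unfished spawning biomass. Put $v_a=w_ae^{-m(a-1)}$, $\iota_j=\int_0^1s^je^{-ms}ds$, and

$$\Phi_0=\iota_1\sum_av_ap_a^2,\qquad \Phi_d=\iota_0\sum_{a>d}v_ap_ap_{a-d}\quad(d\ge1),\qquad \Phi(\theta)=\sum_{d=0}^{A-1}\Phi_d\cos d\theta .$$

Under light fishing, $-\Phi(\theta)$ measures the yield gained by varying effort at frequency $\theta$.

**Proposition 2.** *Let $\beta=1$. Suppose that $\Phi$ has a unique minimizer $\omega$ on $[0,\pi]$, that $0<\omega<\pi$, and that $\Phi(\omega)<0<\Phi''(\omega)$. Then, for every neighborhood $\mathcal O$ of $(m,p,w)$, the fishery with $TC(F)=c_1F+c_2F^2+c_4F^4$ is quasi-periodic on a set of positive Lebesgue measure in $\mathcal O\times(0,\infty)^3$.*

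**Proof.** See Appendix. ∎

### 4.3 The Common Control Problem

Both results follow from a statement about the system

$$x_{t+1}=Mx_t+G(u_t),\qquad \ell(x,u)=h(u)+\varepsilon^2R(x,u). \tag{3}$$

The control $u$ is scalar, and the loss $\ell$ is minimized on average or with discounting. The state is $x=(z,y)$, with $z\in\mathbb C$ and $y$ a real vector, and $M(z,y)=(\Lambda z,Dy)$. Dots denote real inner products.

Fix $\omega$ with $\omega/2\pi$ irrational. Let $L\to\infty$ along integers with $e^{iL\omega}\to1$. Put $\tau=1/L$, and define $\varepsilon$ by $\tau=\varepsilon$ if $\beta=1$ and $\tau=\varepsilon^2$ if $\beta<1$.

The data depend on $\varepsilon$, and smoothly on $(x,u)$ and a parameter vector $\sigma$ with coordinates in $[-2,2]$. The first coordinate of $\sigma$ is called $\nu$. In (H1), limits and orders hold on compact sets with all derivatives, including those in $\sigma$.

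**(H1)** $\Lambda=e^{i\omega}(1+i\tau\nu+o(\tau))$, $D=D_0+O(\varepsilon)$ and $(G,h,R)\to(G_0,h_0,R_0)$. The limits do not depend on $\sigma$, and $D_0$ has spectral radius below one.

**(H2)** $G(0)=0$, $h(0)=h'(0)=0$ and $h_0''(0)>0$. The $z$-component $b$ of $G_0'(0)$ is nonzero.

**(H3)** For $\beta=1$, the mean $V(r)$ of $R_0((z,0),0)$ over $|z|=r$ has a unique global minimizer $r_*>0$, and $V''(r_*)>0$.

**(H4)** Feasible paths stay in a fixed compact set, on which $h_0(u)>0$ for $u\ne0$. Every solution of (3) that stays in a fixed neighborhood of $\mathcal C=\{|z|=r_*,\,y=0,\,u=0\}$ is feasible.

For the discounted statement, such a family is given for each $\beta$ near one. The limit data and their derivatives are continuous in $\beta$, and the sets in (H4) do not depend on $\beta$.

**Proposition 3.** *Assume (H1)–(H4) and fix a neighborhood of $\mathcal C$. Let $\beta=1$, or let $\beta<1$ be close enough to one. For all large $L$ in the sequence, there is a set of $\sigma$ of positive measure for which (3) has an invariant closed curve $(x(\theta),u(\theta))$ in that neighborhood. The map $x(\cdot)$ is injective, the motion is an irrational rotation, and the curve has the optimality and attraction properties of Definition 1.*

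**Proof.** See Appendix. ∎

## 5 Two Examples

**Yield maximization with five age classes.** Take $c=0$, $\Psi(B)=4B/(1+B)$, $B_{pa}=1/2$ and

$$p^0=(0.25,\ 1.375,\ 1.75,\ 1).$$

Then $P(X)=(X^2+\frac32X+1)(X+\frac14)$, $B^*=1$ and $\bar F=(\log 2)/4.375\approx0.158$. The right side of (4) below exceeds $0.08$, so (A3) holds.

With $r_*=0.14$, Proposition 1 gives a positive-measure set of nearby fisheries whose optimal mortality swings between about $0.02$ and $0.30$ and is never periodic.

For $\beta=1$, the value $\Pi^*$ can be attained here from every initial population that has a feasible path. Close the fishery until abundances dominate those on $\Gamma$, and then follow $\mathcal F$. Since $\Psi$ is increasing, the domination persists.

**Three cohorts.** Take $p=(1,1,1)$, any $m>0$, $v_1\le v_3$ and $v_2<3v_3$. The minimum of $\Phi$ is nondegenerate and occurs at $\cos\omega=-(1+v_2/v_3)/4$. Since $\iota_1<\iota_0/2$,

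$$\Phi(\omega)=\Phi_0-\Phi_2-\frac{\Phi_1^2}{8\Phi_2}<-\frac{\iota_0v_3}8\left(1-\frac{v_2}{v_3}\right)^2\le0 .$$

So Proposition 2 applies. Its hypothesis is open, so it also applies to nearby strictly increasing selection patterns.

## 6 Conclusions

Steady states and periodic pulses do not exhaust the optimal regimes of the standard cohort model, even if null sets of parameters are ignored. In the undiscounted fisheries constructed here, optimal effort is interior and yet every fixed rotation is strictly suboptimal. Numerical methods that impose eventual stationarity or periodicity therefore make a substantive assumption.

The parameter sets are obtained perturbatively and may be small. We make no claim about any particular assessed stock, nor that the loss from a well-chosen long cycle is large.

## A Appendix

### Proof of Lemma 1

The number $2\cos\omega=-3/2$ is not an algebraic integer, so (A1) holds. For small $\varkappa$ we have $p_1^0<\dots<p^0_{n-1}>p^0_n=1$.

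In case i), $\Psi'=\alpha(1+(1-b)Z)/(1+Z)^2$ with $Z=(B/K)^b$. This crosses one exactly once, with negative slope. In case ii), $\Sigma$ is strictly concave and $B^*=c/P(1)$. So (A2) holds in both cases, with $B^*$ independent of $\varkappa$.

Since $\chi_n(1)=0$, we have $|\chi_n(s)|=1-s$. Write $p_1=p_1^0$. The inequality $s^2(s^2-p_1^2)\ge-p_1^4/4$ gives

$$p_1^4(K_2-K_1)\ge\frac{B^*}{\Psi(B^*)}\int_{p_1}^1s^2(s^2-p_1^2)\,ds-\frac{np_1^4}4 . \tag{4}$$

This is positive when $p_1=\varkappa^{n-3}$ is small. ∎

### Proof of Proposition 1

*Parameters.* Write $P=(X^2-2X\cos\omega+1)Q$. For $\sigma\in[-2,2]^{2n+1}$, put $\Lambda=\exp(i\omega+i\tau\nu+\varepsilon^3\sigma_2)$ and

$$\sum_ap_aX^{a-1}=(X-\Lambda)(X-\bar\Lambda)\Big(Q(X)+\varepsilon^3\sum_{j=3}^n\sigma_jX^{j-3}\Big),$$

$$w_a=\beta^{n-a}\left[1-\varepsilon^2\varpi\mathbf 1_{a=1}-\varepsilon^3\big(5(A-a)+\sigma_{n+a}\big)\right],\qquad m=\varepsilon^2+\varepsilon^3\sigma_{2n+1}.$$

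The constant $\varpi>0$ is chosen below. The polynomial factors are coprime, so $\sigma\mapsto(m,p,w)$ is a local diffeomorphism and preserves positivity of measure. Property a) holds for small $\varepsilon$.

*Loss.* Put $N^0_t=\Psi(B_t)$, $\hat c=c/\sum_a\beta^{n-a}p_a$, $g(N)=N-\hat c\log N$ and $U_t=\sum_{a=0}^n\beta^{n-a}g(N^a_t)$. Since $N^1_{t+1}=N^0_t$,

$$\sum_{a=1}^n\beta^{n-a}\left[g(N^a_t)-g(N^{a+1}_{t+1})\right]=U_t-\beta U_{t+1}+\Sigma_\beta(B_{t+1}),$$

where $\Sigma_\beta(B)=\beta^Ag(\Psi(B))-g(B)$. For $\beta$ near one and $\varepsilon$ small, (A2) gives a unique nondegenerate maximizer $B^\circ$ of $\Sigma_\beta$, close to $B^*$. Define $u_t=\log(B_{t+1}/B^\circ)$ and

$$h(u)=\Sigma_\beta(B^\circ)-\Sigma_\beta(B^\circ e^u),\qquad \varepsilon^2R=\sum_{a=1}^n\left[\beta^{n-a}(N^a_t-N^{a+1}_{t+1})-w_aC^a_t\right].$$

Then $\Pi_t=\text{const}+U_t-\beta U_{t+1}-h(u_t)-\varepsilon^2R$. Maximizing profit is thus equivalent to minimizing the loss.

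Natural deaths at age $a$ equal $mN^a\int_0^1e^{-(m+p_aF)s}ds$. Therefore

$$R_0=\sum_{a=1}^n\beta^{n-a}N^a\int_0^1e^{-p^0_aFs}ds+\varpi\beta^{n-1}N^1\big(1-e^{-p^0_1F}\big).$$

*Dynamics.* Let $x^0,\dots,x^n$ be the log deviations of $N^0,\dots,N^n$ from the steady state with spawning stock $B^\circ$. Let $f$ be the deviation of $F$. Then $f_t=(x^n_t-u_t)/p_n$, and

$$x^0_{t+1}=\psi(u_t),\qquad x^1_{t+1}=x^0_t,\qquad x^{a+1}_{t+1}=x^a_t-p_af_t\quad(1\le a<n),$$

where $\psi(u)=\log(\Psi(B^\circ e^u)/\Psi(B^\circ))$. This has the form (3). The eigenvalues of $M$ are $0,0$ and the roots of $\sum p_aX^{a-1}$.

Split off the eigenplane of $\Lambda,\bar\Lambda$. Its eigenvectors have $x^n\neq0$, so we may normalize $z$ by $f=\operatorname{Re}z$ when $y=0$ and $u=0$. The left eigenvector $(1,\Lambda,\dots,\Lambda^n)$ takes the value $\psi'(0)-\Lambda^A$ on $G'(0)$. The limit of this value is nonzero because $e^{iA\omega}$ is not real. This proves (H1) and (H2).

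*Feasibility.* Each cohort eventually forms the whole spawning stock. So feasible paths satisfy $B_{pa}\le N^a_t\le2\sup\Psi$ for $0\le a\le n$, and $B_{t+1}$ satisfies the same bounds. Together with (A2) and $r_*<\bar F$, this gives (H4).

*Amplitude.* Take $\beta=1$, $y=0$ and $u=0$. In the limit,

$$N^ae^{-p^0_aFs}=\Psi(B^*)\exp\left[-\bar F(p^0_1+\dots+p^0_{a-1}+sp^0_a)-\operatorname{Re}(\chi_a(s)z)\right].$$

The mean of $e^{-\operatorname{Re}(\chi z)}$ over $|z|=r$ is $\sum_l(|\chi|r/2)^{2l}/l!^2$. Hence

$$V(r)=\text{const}+\Psi(B^*)\sum_{l\ge1}\left(K_l-\varpi e^{-p^0_1\bar F}\right)\frac{(p_1^0r/2)^{2l}}{l!^2}.$$

The sequence $K_l$ is convex, so by (A3) it is strictly increasing. Choose $\varpi>0$ so that $V'(r_*)=0$. The coefficients are then negative up to some index $l_0$ and nonnegative afterwards. So $V'(r)/r^{2l_0}$ has positive derivative on $(0,\infty)$, which gives (H3).

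Proposition 3 now applies. Property b) follows because the curve is close to $\mathcal C$. ∎

### Proof of Proposition 2

Near the given parameters, $\omega$ is a smooth function of them. Since $\partial\Phi'(\theta)/\partial v_2=-\iota_0p_1p_2\sin\theta$ is nonzero at $\omega$, we can use $\omega$ as a coordinate in place of $w_2$. Move within $\mathcal O$ to a point where $\omega/2\pi$ is irrational. Then perturb $\omega$ by $\varepsilon\nu$, and each other coordinate by its own term $\varepsilon^3\sigma_j$.

Dividing out the double zero and applying the Fejér–Riesz factorization gives

$$\Phi(\theta)-\Phi(\omega)=\tfrac12|P(e^{i\theta})|^2 .$$

Here $P=\sum_{j=0}^{A-1}P_jX^j$ is real, has simple roots $e^{\pm i\omega}$, and has its other roots in the open unit disc. It depends smoothly on the parameters, because the quotient has no zeros on the unit circle.

Put $Y=\iota_0\sum v_ap_a$. For $t\ge A$, yield is at most $YF_t$, and it equals $YF_t-\sum_d\Phi_dF_tF_{t-d}$ up to cubic terms. Fix $r_*\in(0,1)$ and $\varpi=6+\frac32r_*^2$. Take

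$$c_1=Y-\varepsilon^3P(1)^2,\qquad c_2=-\Phi(\omega)-\varepsilon^2\varpi,\qquad c_4=\varepsilon^{-4},$$

each perturbed by its own term $\varepsilon^6\sigma_j$. All three are positive for small $\varepsilon$.

If $F_t>C\varepsilon^3$ with $C$ large and fixed, then $\Pi_t\le-c_2F_t^2/2$. Replacing such efforts by zero preserves feasibility and lowers no other year's profit. These years therefore have density zero on any optimal path, and we may impose $F_t\le C\varepsilon^3$.

Write $F_t=\varepsilon^3(1+f_t)$, $x_t=(f_{t-A+1},\dots,f_{t-1})$ and $u_t=\sum_jP_jf_{t-A+1+j}$. The dynamics are in controllable companion form with polynomial $P$, so $b\neq0$. As before, normalize $z$ by $f=\operatorname{Re}z$ when $y=0$ and $u=0$. Up to a constant and a telescoping term,

$$-\varepsilon^{-6}\Pi_t=\tfrac12u_t^2+\varepsilon^2\left[(1+f_t)^4-\varpi(1+f_t)^2+O(\varepsilon)\right].$$

Thus $V(r)=\text{const}+\frac38(r^2-r_*^2)^2$. Conditions (H1)–(H4) hold, and Proposition 3 applies. ∎

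### Auxiliary Results

The first lemma is a form of the center manifold theorem. Its proof follows Vanderbauwhede and van Gils (1987).

**Lemma 2.** *Let $E$ be an affine map whose linear part has all eigenvalues of modulus one, and let $D_1,D_2$ have spectral radius below one. Consider*

$$a_{t+1}=Ea_t+f_0,\qquad y_{t+1}=D_1y_t+f_1,\qquad \eta_t=D_2\eta_{t+1}+f_2,$$

*where $f$ depends on the variables at dates $t$ and $t+1$, and $\|f\|_{C^{k+1}}\le K$. Suppose $\sup\|f'\|$ is below a constant that depends only on $k$ and the linear parts.*

*i) Each $a_0$ determines a unique solution on $\mathbb Z$ with $(y,\eta)$ bounded. It satisfies $(y_t,\eta_t)=\Xi(a_t)$ and $a_{t+1}=T(a_t)$, where $\|\Xi\|_{C^k}+\|T-E\|_{C^k}\le C_K\|f\|_{C^{k+1}}$.*

*ii) $\Xi$ and $T$ are Lipschitz functions of $f$ in the supremum norm.*

*iii) Each $(a_0,y_0)$ determines a unique solution on $t\ge0$ with $\eta$ bounded. For some $\gamma>1$, it satisfies $|(y_t,\eta_t)-\Xi(a_t)|\le C_K(1+|y_0|)\gamma^{-t}$.*

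**Proof.** Choose $\gamma>1$ so that $\gamma^{k+1}D_1$ and $\gamma^{k+1}D_2$ have spectral radius below one. Use variation of constants, summing the three equations from $0$, $-\infty$ and $+\infty$ respectively. The resulting operator is a contraction in each norm $\sup_t\gamma^{-j|t|}|\cdot|$ with $1\le j\le k+1$. This gives existence, uniqueness and ii).

By the chain rule and induction on $j$, the $j$th derivatives of the Picard iterates with respect to $a_0$ are uniformly bounded in the $j$th norm. So the limit is $C^k$. Differentiating the summed equations gives the bound in i).

The same contraction works on $t\ge0$. To obtain the bound at date $t_0$, compare with the full solution through $a_{t_0}$. Sum the first equation from $t_0$ and use the weight $\gamma^{-|t-t_0|}$. The two fixed-point equations differ only in the term $D_1^ty_0$, and this difference has norm at most $C_K(1+|y_0|)\gamma^{-t_0}$. ∎

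The second lemma is classical first-order averaging.

**Lemma 3.** *Suppose $T(a)=e^{i\omega}(a+\tau X(a,\sigma)+o(\tau))$ in $C^k$ on a ball of $\mathbb C$ or $\mathbb C^2$ centered at zero. Let $\bar X(a,\sigma)$ be the mean over $\phi$ of $e^{-i\phi}X(e^{i\phi}a,\sigma)$. Then, uniformly for $0\le t\le L$, the map $e^{-it\omega}T^t$ differs from the time-$\tau t$ flow of $\bar X$ by $o(1)$ in $C^{k-1}$. This holds on compact sets whose flow lines stay inside the ball up to time one.*

**Proof.** In the rotating frame, step $t$ is $\tau e^{-it\omega}X(e^{it\omega}a,\sigma)+o(\tau)$. During $\lfloor\sqrt L\rfloor$ steps the point moves by $o(1)$, while the angles equidistribute. So the total increment agrees with that of $\bar X$ up to $o(\tau\sqrt L)$, and Gronwall's inequality gives uniform convergence. Applied to the differentiated recursion, it also bounds derivatives up to order $k$. Convergence in $C^{k-1}$ follows. ∎

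We also use two published theorems.

**Twist theorem (Moser, 1962).** Consider $(\theta,I)\mapsto(\theta+\nu+\Omega(I),I)$ on an annulus, with $\Omega$ smooth, $\Omega'>0$ and $\nu$ bounded. Let $\delta_0>0$. Take a perturbation under which every closed curve near a circle meets its image. Suppose it is sufficiently small in $C^l$, where $l$ is an absolute constant.

Let $\alpha$ lie at distance more than $\delta_0$ inside the range of $\nu+\Omega$, with $|j\alpha-2\pi j'|\ge\delta_0j^{-3/2}$ for all integers $j\ge1$ and $j'$. Then the perturbed map has an invariant curve within $\delta_0$ of $\xi\mapsto(\xi,\Omega^{-1}(\alpha-\nu))$ in $C^6$, on which it acts by $\xi\mapsto\xi+\alpha$.

**Rotation number theorem (Herman, 1977).** Take a $C^1$ path of orientation-preserving $C^3$ circle diffeomorphisms whose lifts have different rotation numbers at the two ends. Then the parameters at which the map is conjugate to an irrational rotation have positive Lebesgue measure.

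### Proof of Proposition 3

Fix a large $k$. Only a bounded number of derivatives is lost below. The letters $C$ and $c_0$ denote positive constants, independent of $\varepsilon$, that may change from line to line.

An *extremal* is a solution of (3) with multipliers satisfying

$$\lambda_t=\beta M^{\top}\lambda_{t+1}-\varepsilon^2R_x(x_t,u_t),\qquad h'(u_t)+\varepsilon^2R_u(x_t,u_t)=\beta G'(u_t)\cdot\lambda_{t+1}. \tag{5}$$

Write $\lambda=\varepsilon(q,\eta)$ with $q\in\mathbb C$. On any fixed bounded box, the second equation determines $u_t/\varepsilon$ as a smooth function converging to $\beta G_0'(0)\cdot(q_{t+1},\eta_{t+1})/h_0''(0)$.

Compare an extremal with a feasible path $(\hat x_t,\hat u_t)=(x_t+\delta x_t,u_t+\delta u_t)$. Let $\tilde h_t,\tilde G_t,\tilde R_t$ be the remainders after first-order Taylor expansion about the extremal. By (5),

$$\hat\ell_t-\ell_t=\beta\lambda_{t+1}\cdot\delta x_{t+1}-\lambda_t\cdot\delta x_t+\tilde h_t-\beta\lambda_{t+1}\cdot\tilde G_t+\varepsilon^2\tilde R_t .$$

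Suppose that $u_t$ and $\lambda_{t+1}$ are $o(1)$. Then $\tilde h_t\ge c_0\delta u_t^2$, by (H2) when $\hat u_t$ is small and by (H4) otherwise. Also $|\tilde G_t|\le C\delta u_t^2$. Hence

$$\hat\ell_t-\ell_t\ge\beta\lambda_{t+1}\cdot\delta x_{t+1}-\lambda_t\cdot\delta x_t+c_0\,\delta u_t^2+\varepsilon^2\tilde R_t. \tag{6}$$

Steps 1–5 treat $\beta=1$, and Step 6 treats $\beta<1$.

**Step 1. Reduction to an annulus.** Apply Lemma 2 with $a=(z,q,\sigma)$, $E$ the rotation of $(z,q)$ by $\omega$, $D_1=D_0$ and $D_2=D_0^\top$. The remaining terms are cut off outside a large box, and are then $O(\varepsilon)$. We obtain a manifold $(y,\eta)=\Xi(z,q,\sigma)=O(\varepsilon)$.

The map $T$ on this manifold has the form required in Lemma 3. Its averaged equation is

$$\dot z=i\nu z+\kappa q,\qquad \dot q=i\nu q+V'(|z|)\frac z{|z|},\qquad \kappa=\frac{|b|^2}{2h_0''(0)}>0 .$$

In the coordinates $z=re^{i\theta}$, $q=(s+iJ/r)e^{i\theta}$, we have $q\cdot dz=s\,dr+J\,d\theta$ and

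$$\dot\theta=\nu+\kappa J/r^2,\qquad \dot J=0,\qquad \dot r=\kappa s,\qquad \dot s=V'(r)+\kappa J^2/r^3. \tag{7}$$

Since $e^{iL\omega}\to1$, the map $T^L$ converges to the time-one map of (7).

At $r=r_*$, $s=J=0$, the linear part of the time-one map is hyperbolic in $(r-r_*,s)$, by (H3). On $(\theta,J,\sigma)$ it is the shear $\theta\mapsto\theta+\nu+\kappa J/r_*^2$. The remainder is of second order in $(r-r_*,s,J)$ and does not depend on $(\theta,\sigma)$.

Cut off the nonlinear part of $T^L$ outside a small fixed neighborhood of this circle, and apply Lemma 2 again, now with $a=(\theta,J,\sigma)$. Uniqueness gives periodicity in $\theta$. For $\sigma$ with coordinates in $[-1,1]$, we obtain an annulus that is locally invariant under $T^L$ and is parametrized by $\theta$ and small $J$.

By parts i) and ii) of Lemma 2, this annulus converges, with derivatives, to the corresponding annulus of (7). The latter is $\{s=0,\ r=r(J)\}$, where $r(J)$ solves $V'(r)=-\kappa J^2/r^3$. All orbits used below stay where both cutoffs equal one.

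**Step 2. A twist map.** On the annulus, the form $\varepsilon^{-1}\lambda\cdot dx$ converges to $J\,d\theta$. Integrate its $dJ$ coefficient from $J=0$, and subtract the differential of the result. This leaves a form $I\,d\theta$ with $I\to J$. In the coordinates $(\theta,I)$, the map $T^L$ converges to

$$(\theta,I)\mapsto(\theta+\nu+\Omega(I),I),\qquad \Omega(I)=\kappa I/r(I)^2,\qquad\Omega'>0 .$$

Along any family of extremals with fixed $\sigma$, (5) gives

$$d\ell_t=\lambda_{t+1}\cdot dx_{t+1}-\lambda_t\cdot dx_t. \tag{8}$$

Summing over $0\le t<L$ shows that $I'd\theta'-I\,d\theta=dS$ for a single-valued function $S$, where primes denote the image under $T^L$. So $\oint I\,d\theta$ is preserved, and curves near circles meet their images.

Since $\Omega'>0$, we can write $S=S_\sigma(\theta,\theta')$ for $|\theta'-\theta|\le d$ and $|\nu|\le d$, with $d>0$ small and fixed. Then

$$I=-\partial_1S,\qquad I'=\partial_2S,\qquad \partial_2^2S\ge c_0 .$$

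With the normalization $S_\sigma(0,0)=0$, the derivatives of $S$ used below are uniformly bounded, including those in $\sigma$.

Let $\mathcal D$ be the set of $\alpha\in[-d/2,d/2]$ that satisfy the Diophantine inequalities of the twist theorem with a fixed small constant. It is compact and has positive measure. We may apply the twist theorem with $\delta_0=\delta_0(\varepsilon)\to0$. For each $\alpha\in\mathcal D$ and $|\nu|\le d$, it gives an invariant curve

$$\theta=\Theta(\xi)=\xi+o(1),\qquad I=\Omega^{-1}(\alpha-\nu)+o(1). \tag{9}$$

Call an invariant curve *good* if the map acts on it by $\xi\mapsto\xi+\alpha$ with $\alpha\in\mathcal D$, and $\delta_0(\varepsilon)$ bounds the errors in (9), their first five derivatives and the Lipschitz constant of the fifth. A good curve is a graph $I=g(\theta)$. Let $\bar g$ be the mean of $g$.

**Step 3. Curves with $\bar g=0$ exist on a set of positive measure.** Fix all coordinates of $\sigma$ except $\nu$. Take two good curves, with data $(\alpha_j,\nu_j,g_j,\Theta_j)$ for $j=1,2$. Let $\varphi_j$ be the induced map of $\theta$, $S_j$ the generating function, and $\langle\cdot\rangle_j$ the orbit average of a function of $(\theta,\theta')$. Put

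$$\Delta(\theta,\theta')=\Theta_1^{-1}(\theta')-\Theta_1^{-1}(\theta)-\alpha_1,\qquad \|\Delta\|^2=\langle\Delta^2\rangle_2 .$$

Then $|\Delta|$ is comparable to $|\theta'-\varphi_1(\theta)|$, and $|\alpha_2-\alpha_1|=|\langle\Delta\rangle_2|\le\|\Delta\|$.

Both partial derivatives of $S_j(\theta,\theta')-\int_\theta^{\theta'}g_j$ vanish on $\theta'=\varphi_j(\theta)$. So this function is constant there. It is uniformly convex in $\theta'$, because $g_j'=o(1)$. Averaging it over the other curve gives

$$\langle S_1\rangle_2-\bar g_1\alpha_2\ge\langle S_1\rangle_1-\bar g_1\alpha_1+c_0\|\Delta\|^2,\qquad \langle S_2\rangle_1-\bar g_2\alpha_1\ge\langle S_2\rangle_2-\bar g_2\alpha_2 .$$

Add these inequalities and put $f=S_1-S_2$. Then

$$c_0\|\Delta\|^2\le(\bar g_2-\bar g_1)(\alpha_2-\alpha_1)+\langle f\rangle_2-\langle f\rangle_1. \tag{10}$$

We have $\|f\|_{C^4}\le C|\nu_1-\nu_2|$. Since $\alpha_1\in\mathcal D$, Fourier series give a periodic solution of

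$$U(\xi+\alpha_1)-U(\xi)=f(\Theta_1(\xi),\Theta_1(\xi+\alpha_1))-\langle f\rangle_1$$

with $|U'|\le C|\nu_1-\nu_2|$. It follows that

$$f(\theta,\theta')-\langle f\rangle_1=U(\Theta_1^{-1}\theta')-U(\Theta_1^{-1}\theta)+O(|\nu_1-\nu_2|\,|\Delta|).$$

Therefore $|\langle f\rangle_2-\langle f\rangle_1|\le C|\nu_1-\nu_2|\,\|\Delta\|$. By (10),

$$\|\Delta\|\le C|\nu_1-\nu_2|\qquad\text{if }\alpha_1=\alpha_2\text{ or }\bar g_1=\bar g_2. \tag{11}$$

First let $\alpha_1=\alpha_2$. Since $g_j(\theta)=-\partial_1S_j(\theta,\varphi_j(\theta))$ and $\Theta_2'\to1$, (11) gives $|\bar g_1-\bar g_2|\le C|\nu_1-\nu_2|$. So, for fixed $\alpha$, the mean $\bar g$ is a well-defined continuous function of $\nu$. By (9) it has opposite signs at $\nu=\pm d$, and hence vanishes at some $\nu(\alpha)$.

The second case of (11) now gives

$$|\alpha_1-\alpha_2|\le C|\nu(\alpha_1)-\nu(\alpha_2)| .$$

So $\nu(\mathcal D)$ has outer measure at least $|\mathcal D|/C$. The set of $\sigma$ admitting a good curve with $\bar g=0$ is compact, by the Arzelà–Ascoli theorem. By Fubini's theorem it has positive measure. Fix $\sigma$ in this set.

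**Step 4. Comparison over $L$ years.** The curve provides extremals $(x_t,u_t,\lambda_t)(\xi)$ for which a time shift by $L$ equals a phase shift by $\alpha$. Because $\bar g=0$, the functions

$$z_0(\xi)-r_*e^{i\xi},\qquad y_0(\xi),\qquad \lambda_0(\xi)/\varepsilon$$

are all $o(1)$ in $C^1$. Put $\phi_t=\Lambda^tz_0/|\Lambda^tz_0|$. Lemma 3 gives $z_t=r_*\phi_t+o(1)$ for $0\le t\le L$, while $y_t,u_t,\lambda_t=o(1)$. The extremals are therefore feasible.

Take any feasible path. Choose $\xi=\xi(\hat x_0)$ so that $z_0(\xi)$ has the argument of $\hat z_0$, with any choice if $\hat z_0=0$. Set

$$\zeta_t=\delta z_t/\phi_t,\qquad \mathcal V=\sum_{t<L}\delta u_t^2,\qquad \mathcal E=\mathcal V+\varepsilon|\delta x_0|^2 .$$

All estimates below are uniform over feasible paths. We have $\zeta_{t+1}=|\Lambda|\zeta_t+O(|\delta u_t|)$, $|\Lambda|^L\to1$, and $D$ is stable. So, for $0\le s\le t\le L$,

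$$|\zeta_t-\zeta_s|\le C\sqrt{(t-s)\mathcal V}+o(1)|\zeta_s|, \tag{12}$$

$$\max_{t\le L}|\zeta_t|^2+\sum_{t\le L}|\delta y_t|^2\le C\mathcal E/\varepsilon,\qquad |\delta y_L|^2\le o(1)|\delta y_0|^2+C\mathcal V. \tag{13}$$

Abbreviate $R_0((z,0),0)$ to $R_0(z)$, and put

$$H(\phi,\zeta)=R_0(\phi(r_*+\zeta))-R_0(\phi r_*)-\nabla R_0(\phi r_*)\cdot\phi\zeta .$$

The integral form of the Taylor remainder gives

$$\tilde R_t=H(\phi_t,\zeta_t)+o(1)|\zeta_t|^2+O\big((|\delta y_t|+|\delta u_t|)(|\zeta_t|+|\delta y_t|+|\delta u_t|)\big).$$

Multiply by $\varepsilon^2$ and sum over $t<L$. By (13) and the Cauchy–Schwarz inequality, the two error terms contribute $o(\mathcal E)$ and $O(\varepsilon^{1/2}\mathcal E)$.

The function $H$ is a quadratic form in $\zeta$ with coefficients smooth in $(\phi,\zeta)$. Since $V'(r_*)=0$, its mean over $|\phi|=1$ is $V(|r_*+\zeta|)-V(r_*)$.

Divide the block into runs of $\lfloor\sqrt L\rfloor$ years. By (12) and (13), freezing $\zeta$ within a run changes each term by $o(\mathcal E/\varepsilon)$. The points $\phi_t$ equidistribute on each run, so replacing $H$ by its mean has the same average cost. The incomplete final run has $o(L)$ terms of size $O(\mathcal E/\varepsilon)$. By (H3), therefore,

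$$\varepsilon^2\sum_{t<L}\tilde R_t\ge c_0\varepsilon^2\sum_{t<L}\big(|r_*+\zeta_t|-r_*\big)^2-o(\mathcal E). \tag{14}$$

The number $\zeta_0$ is real and at least $-r_*-o(1)$, so $\big||r_*+\zeta_0|-r_*\big|\ge|\zeta_0|/2$. By (12), each square in (14) is at least $\zeta_0^2/20-CL\mathcal V$. The squares are nonnegative, so we may decrease their coefficient until the resulting negative term is absorbed by the control term of (6). We obtain

$$\sum_{t<L}(\hat\ell_t-\ell_t)\ge\lambda_L\cdot\delta x_L-\lambda_0\cdot\delta x_0+c_0(\mathcal V+\varepsilon\zeta_0^2)-o(\mathcal E). \tag{15}$$

**Step 5. Global optimality.** Define

$$\mathcal W(\xi,x)=\int_0^\xi\lambda_0\cdot dx_0+\lambda_0(\xi)\cdot(x-x_0(\xi)),\qquad W(x)=\mathcal W(\xi(x),x).$$

The condition $\bar g=0$ makes $\mathcal W$ periodic in $\xi$. So $W$ is well defined and bounded on feasible states. By (8), there is a constant $\ell^*$ such that

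$$\sum_{t<L}\ell_t(\xi)=L\ell^*+\int_\xi^{\xi+\alpha}\lambda_0\cdot dx_0 .$$

In particular, the partial sums of $\ell_t-\ell^*$ are bounded along every extremal of the curve.

The next block uses the phase $\xi^+=\xi(\hat x_L)$. Its circular distance from $\xi+\alpha$ is at most $C|\zeta_L|$. Since $\partial_\xi\mathcal W=\lambda_0'(\xi)\cdot(x-x_0(\xi))$ and $\lambda_0'=o(\varepsilon)$,

$$|W(\hat x_L)-\mathcal W(\xi+\alpha,\hat x_L)|\le o(\varepsilon)|\delta x_L|^2=o(\mathcal E).$$

So (15) becomes

$$\sum_{t<L}\hat\ell_t\ge L\ell^*+W(\hat x_L)-W(\hat x_0)+c_0(\mathcal V+\varepsilon\zeta_0^2)-o(\mathcal E).$$

Moreover, (13) and $y_0'=o(1)$ give $\varepsilon|\hat y_L-y_0(\xi^+)|^2=o(\mathcal E)$. Thus the part $\varepsilon|\delta y_0|^2$ of each block's deviation is negligible compared with the deviation of the preceding block.

Let $\mathcal E_j$ be the value of $\mathcal E$ in block $j$. Summing over blocks shows that, for small $\varepsilon$, every feasible path satisfies

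$$\sum_{t<j^*L}(\hat\ell_t-\ell^*)\ge c_0\sum_{j<j^*}\mathcal E_j-C\qquad\text{for all }j^*. \tag{16}$$

Hence $\ell^*$ is the optimal average loss, and the extremals attain it. Along any optimal path, $\mathcal E_j$ has average zero.

It remains to identify the annual motion. Apply (16) to an extremal shifted by one year. The left side is bounded, so $\sum_j\mathcal E_j<\infty$. Here $\mathcal E_j$ is a continuous function evaluated at the dense orbit $\xi+j\alpha$. That function must vanish identically.

So the extremal with phase $\xi$, shifted by one year, is the extremal with some phase $\xi'(\xi)$. The function $\xi'$ is continuous and commutes with translation by $\alpha$. Therefore $\xi'=\xi+\rho$ for a constant $\rho$. Since $L\rho\equiv\alpha \pmod{2\pi}$, the number $\rho/2\pi$ is irrational.

Finally, by (13), the distance of a feasible path from the curve during block $j$ is at most $C\sqrt{\mathcal E_j/\varepsilon}$. This completes the case $\beta=1$.

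**Step 6. Discounting.** Fix $\beta<1$ and let $M_0=\lim M$. Apply Lemma 2 after a cutoff, with $a=(z,\sigma)$, forward variable $y$, backward variable $\lambda/\varepsilon$ and $D_2=\beta M_0^\top$. The perturbation is $O(\varepsilon)$.

On the invariant manifold, $y=O(\varepsilon)$ and $\lambda/\varepsilon^2$ is bounded in $C^k$. Passing to the limit in (5) shows that $\lambda/\varepsilon^2$ converges to

$$\Upsilon(z)=-\sum_{j\ge0}(\beta M_0^\top)^jR_{0,x}\big((e^{ij\omega}z,0),0\big).$$

So $T$ satisfies Lemma 3 with $\tau=\varepsilon^2$ and

$$X=i\nu z+\frac{e^{-i\omega}b}{h_0''(0)}\left[\beta G_0'(0)\cdot\Upsilon(e^{i\omega}z)-R_{0,u}((z,0),0)\right].$$

The averaged equation has the form $\dot r=X_1(r)$, $\dot\theta=\nu+X_2(r)$. As $\beta\to1$, equidistribution gives

$$(1-\beta)\Upsilon\to\big(-V'(|z|)z/|z|,\ 0\big)\quad\text{in }C^1 .$$

Hence $(1-\beta)X_1\to-\kappa V'$ in $C^1$ near $r_*$. For $\beta$ close to one, $X_1$ therefore has a zero $r_\beta$ near $r_*$ with $X_1'(r_\beta)<0$. Fix such a $\beta$.

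Add a multiple of $r-r_\beta$ to $\theta$ so as to decouple the linear part of the time-one map. Lemma 2, applied locally to $T^L$, gives an invariant circle. It attracts a fixed annulus that $T^L$ maps into its interior. The image of the circle under $T$ lies in this annulus and is invariant under $T^L$, so it is the circle itself.

On the circle, $T^L$ converges smoothly to $\theta\mapsto\theta+\nu+X_2(r_\beta)$. Its rotation number is continuous in $\sigma$. By the theorems of Herman and Fubini, it is irrational on a set of $\sigma$ of positive measure. For these $\sigma$, Denjoy's theorem conjugates the $C^2$ circle diffeomorphism $T$ to an irrational rotation.

Now take an initial state near the circle, and the extremal given by Lemma 2 iii). It approaches the invariant manifold and satisfies $z_{t+1}=T(z_t)+O(\varepsilon\gamma^{-t})$. The Lipschitz constant of $T$ in the relevant disc is $1+O(1/L)$, so

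$$z_{(j+1)L}=T^L(z_{jL})+O(\varepsilon\gamma^{-jL}).$$

This sequence stays in the annulus. Its limit set is invariant under $T^L$, and so lies in the circle. The extremal is therefore feasible and converges to the curve.

For any feasible path with the same initial state,

$$\sum\beta^t|\delta x_t|^2\le C\sum\beta^t\delta u_t^2,$$

because $\sqrt\beta M_0$ has spectral radius below one. Also $|\tilde R_t|\le C(|\delta x_t|^2+\delta u_t^2)$. Summing (6) with weights $\beta^t$ gives

$$\sum_t\beta^t(\hat\ell_t-\ell_t)\ge(c_0-C\varepsilon^2)\sum_t\beta^t\delta u_t^2 .$$

For small $\varepsilon$, the extremal is the unique optimal path. ∎

## References

[S] The source article, on reference points and optimal harvesting in a stochastic age-structured model, with an application to the Northern Stock of hake.

Aubry, S. and P. Y. Le Daeron (1983). The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8, 381–422.

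Belyakov, A. O. and V. M. Veliov (2014). Constant versus periodic fishing: age structured optimal control approach. *Mathematical Modelling of Natural Phenomena* 9(4), 20–37.

Benhabib, J. and K. Nishimura (1979). The Hopf bifurcation and the existence and stability of closed orbits in multisector models of optimal economic growth. *Journal of Economic Theory* 21, 421–444.

Clark, C., G. Edwards and M. Friedlaender (1973). Beverton–Holt model of a commercial fishery: optimal dynamics. *Journal of the Fisheries Research Board of Canada* 30, 1629–1640.

Da Rocha, J. M., M. J. Gutiérrez and L. T. Antelo (2013). Selectivity, pulse fishing and endogenous lifespan in Beverton–Holt models. *Environmental and Resource Economics* 54, 139–154.

Hannesson, R. (1975). Fishery dynamics: a North Atlantic cod fishery. *Canadian Journal of Economics* 8, 151–173.

Herman, M. R. (1977). Mesure de Lebesgue et nombre de rotation. *Lecture Notes in Mathematics* 597, 271–293.

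Janssen, T. and J. A. Tjon (1981). One-dimensional model for a crystal with displacive modulation. *Physical Review B* 24, 2245–2248.

Mather, J. N. (1991). Action minimizing invariant measures for positive definite Lagrangian systems. *Mathematische Zeitschrift* 207, 169–207.

Moser, J. (1962). On invariant curves of area-preserving mappings of an annulus. *Nachrichten der Akademie der Wissenschaften in Göttingen, Math.-Phys. Klasse II*, 1–20.

Su, X. and R. de la Llave (2015). A continuous family of equilibria in ferromagnetic media are ground states. arXiv:1506.03582.

Tahvonen, O. (2009a). Economics of harvesting age-structured fish populations. *Journal of Environmental Economics and Management* 58, 281–299.

Tahvonen, O. (2009b). Optimal harvesting of age-structured fish populations. *Marine Resource Economics* 24, 147–169.

Vanderbauwhede, A. and S. A. van Gils (1987). Center manifolds and contractions on a scale of Banach spaces. *Journal of Functional Analysis* 72, 209–224.

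Venditti, A. (1996). Hopf bifurcation and quasi-periodic dynamics in discrete multisector optimal growth models. *Ricerche Economiche* 50, 267–291.
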